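# A direct proof of the subdifferential formula for scalarization functionals with uniform level sets

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns the theorem of Bao and Tammer that expresses the regular and limiting subdifferentials of Gerstewitz' functional, at each point of its epigraph, through normals to a closed and possibly nonconvex set. The first aim is to prove the whole theorem from the definition of a normal vector, with no calculus rule and no auxiliary result. The proof works in any real normed space, for any closed set and any of its recession directions, and it also characterizes sequential normal epi-compactness. The second aim is to derive, from one application of the extremal principle, the coderivative optimality conditions that Bao and Tammer give in Asplund spaces under closedness, normal compactness and qualification assumptions. Two examples show that these conditions need an additional normalization and a sign correction.

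**Key Words:** Gerstewitz' functional; Normal cones; Subdifferentials; Sequential normal compactness; Domination sets.

**Mathematics subject classifications (MSC 2020):** 49J52, 49J53, 90C29, 90C48

## 1 Introduction

In this note, we give a short and self-contained proof of the main theorem of Bao and Tammer [4, Theorem 3.1]. It concerns the functional

$$\varphi_{A,\mathbf k}(y):=\inf\{t\in\mathbb R\mid t\mathbf k-y\in A\},\tag{1}$$

where $A$ is a proper closed set in an Asplund space and $\mathbf k$ is a scalarization direction of $A$. The theorem says that each regular or limiting subdifferential of (1) is, up to sign, a hyperplane section of a normal cone to $A$.

The functional (1) is a standard tool for separating nonconvex sets and scalarizing vector optimization problems; see [6, 7]. For convex $A$, its subdifferential was computed in [5, 12]. In [10], Nam and Zălinescu studied several kinds of subgradients of the closely related directional minimal time function and transferred formulas of the same shape to (1). In [9], Nam and Lafferriere obtained upper estimates for the regular and limiting subdifferentials in $\mathbb R^n$ without a free-disposal condition; equality holds under calmness and, in the limiting case, normal regularity. Bao, Hillmann and Tammer [1] gave formulas in terms of the boundary of $A$. The statement in [4] covers all points of the epigraph and includes the basic and singular subdifferentials.

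The proof in [4] is the shortest proof of that full statement known to us. It uses the level-set and translation properties of (1) to identify the epigraph with the inverse graph of a multifunction, and splits this multifunction into a sum. It then applies a coderivative sum rule and a product rule for normal cones, and inverts the graph again.

The proof below needs no multifunction and neither rule. Through each point of the epigraph there pass a line and a reflected copy of $A$, both lying in the epigraph. Testing a normal on these two subsets gives the two conditions in the formula, and one linear identity gives the converse.

The formula belongs to [4], and what we contribute is a more economical argument. Its ingredients have precedents. The description of the epigraph is equivalent to the level-set formula in [7, Theorem 2.3.1] and is also the starting point in [4]. Testing subgradients along the direction, or on a translate of the set, occurs in [9, 10]. The underlying principle, that normals follow linear changes of variables, is classical; see [11, Exercise 6.7] and [8, Corollary 1.15 and Theorem 1.17]. Our proof invokes none of these results.

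Section 2 fixes the definitions. Section 3 proves the formula and draws its consequences. Section 4, which is logically independent of Section 3, treats corrected forms of the optimality conditions in [4]. Section 5 concludes.

## 2 Preliminaries

### 2.1 Scalarization functionals

All spaces are real normed spaces, and products carry the sum norm. Let $A\subseteq Y$ and $\mathbf k\in Y$ satisfy

$$A+t\mathbf k\subseteq A\quad\text{for all }t\ge0.\tag{2}$$

We define $\varphi_{A,\mathbf k}:Y\to[-\infty,+\infty]$ by (1), with $\inf\emptyset=+\infty$, and put

$$\operatorname{epi}\varphi_{A,\mathbf k}:=\{(y,t)\in Y\times\mathbb R\mid\varphi_{A,\mathbf k}(y)\le t\},\qquad H_\lambda(\mathbf k):=\{y^*\in Y^*\mid y^*(\mathbf k)=\lambda\}.$$

As in [4], a nonzero $\mathbf k$ is a *scalarization direction* of $A$, written $\mathbf k\in\operatorname{dir}(A)$, if (2) holds and no line parallel to $\mathbf k$ lies in $A$. The latter requirement excludes the value $-\infty$.

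### 2.2 Generalized differentiation

The following notions are those used in [4]; see also [8].

**Definition 2.1. (normals).** Let $S\subseteq Z$ and $\bar z\in S$. A functional $z^*\in Z^*$ is a *regular normal*, written $z^*\in\widehat N(\bar z;S)$, if

$$z^*(z-\bar z)\le o(\|z-\bar z\|)\quad\text{for }z\in S.\tag{3}$$

This means that, for each $\varepsilon>0$, the left side is at most $\varepsilon\|z-\bar z\|$ for all $z\in S$ near $\bar z$. It is a *limiting normal*, written $z^*\in N(\bar z;S)$, if there are $z_n\to\bar z$ in $S$ and $z_n^*\in\widehat N(z_n;S)$ with $z_n^*\xrightarrow{w^*}z^*$. The symbol $N_\bullet$ denotes either cone.

**Definition 2.2. (subdifferentials).** For $\varphi:Y\to[-\infty,+\infty]$, $(\bar y,\bar t)\in\operatorname{epi}\varphi$ and $\lambda\in\mathbb R$, the *regular* and *limiting subdifferentials* are

$$\partial_\bullet\varphi(\bar y,\bar t)(\lambda):=\{y^*\in Y^*\mid(y^*,-\lambda)\in N_\bullet((\bar y,\bar t);\operatorname{epi}\varphi)\}.$$

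For $\bar t=\varphi(\bar y)\in\mathbb R$, the limiting construction gives the *basic subdifferential* $\partial\varphi(\bar y)$ when $\lambda=1$ and the *singular subdifferential* $\partial^\infty\varphi(\bar y)$ when $\lambda=0$.

**Definition 2.3. (normal compactness).** A set $S$ is *sequentially normally compact* (SNC) at $\bar z\in S$ if $\|z_n^*\|\to0$ whenever $z_n\to\bar z$ in $S$, $z_n^*\in\widehat N(z_n;S)$ and $z_n^*\xrightarrow{w^*}0$. A functional $\varphi$ finite at $\bar y$ is *sequentially normally epi-compact* (SNEC) there if its epigraph is SNC at $(\bar y,\varphi(\bar y))$.

## 3 The subdifferential formula

The following statement contains [4, Theorem 3.1], where it is assumed in addition that $Y$ is Asplund, $A$ is proper and $\mathbf k\in\operatorname{dir}(A)$.

**Theorem 3.1. (regular and limiting subdifferentials).** Let $A$ be a closed set in a normed space $Y$, and let $\mathbf k$ satisfy (2). Then, for all $(\bar y,\bar t)\in\operatorname{epi}\varphi_{A,\mathbf k}$ and $\lambda\in\mathbb R$,

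$$\partial_\bullet\varphi_{A,\mathbf k}(\bar y,\bar t)(\lambda)=H_\lambda(\mathbf k)\cap\big(-N_\bullet(\bar t\mathbf k-\bar y;A)\big)\tag{4}$$

in both the regular and the limiting sense.

*Proof.* For each $y$, the set $\{t\mid t\mathbf k-y\in A\}$ is closed and, by (2), contains every number larger than one of its elements. Hence

$$E:=\operatorname{epi}\varphi_{A,\mathbf k}=\{(y,t)\mid t\mathbf k-y\in A\}.\tag{5}$$

With $\bar a:=\bar t\mathbf k-\bar y$, we must show that

$$(y^*,-\lambda)\in N_\bullet((\bar y,\bar t);E)\iff y^*(\mathbf k)=\lambda\ \text{ and }\ -y^*\in N_\bullet(\bar a;A).\tag{6}$$

*Regular normals.* By (5), $E$ contains the points $(\bar y+s\mathbf k,\bar t+s)$ for $s\in\mathbb R$ and $(\bar t\mathbf k-a,\bar t)$ for $a\in A$. For a regular normal $(y^*,-\lambda)$, inequality (3) at these points reads

$$s\,(y^*(\mathbf k)-\lambda)\le o(|s|)\qquad\text{and}\qquad-y^*(a-\bar a)\le o(\|a-\bar a\|).$$

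Since $s$ takes both signs, this is the right side of (6).

Conversely, assume the right side. For $(y,t)\in E$, the point $a:=t\mathbf k-y$ lies in $A$ and satisfies $\|a-\bar a\|\le(1+\|\mathbf k\|)\|(y,t)-(\bar y,\bar t)\|$. Therefore

$$y^*(y-\bar y)-\lambda(t-\bar t)=-y^*(a-\bar a)\le o(\|(y,t)-(\bar y,\bar t)\|),$$

which is the left side.

*Limiting normals.* The regular case holds at every point of $E$, so

$$(y_n^*,-\lambda_n)\in\widehat N((y_n,t_n);E)\ \Longrightarrow\ y_n^*(\mathbf k)=\lambda_n\ \text{ and }\ -y_n^*\in\widehat N(t_n\mathbf k-y_n;A),\tag{7}$$

$$-y_n^*\in\widehat N(a_n;A)\ \Longrightarrow\ (y_n^*,-y_n^*(\mathbf k))\in\widehat N((\bar t\mathbf k-a_n,\bar t);E).\tag{8}$$

Letting $(y_n,t_n)\to(\bar y,\bar t)$ and $(y_n^*,\lambda_n)\xrightarrow{w^*}(y^*,\lambda)$ in (7) gives "$\Rightarrow$" in (6). Letting $a_n\to\bar a$ and $y_n^*\xrightarrow{w^*}y^*$ in (8) gives "$\Leftarrow$". $\square$

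Corollaries 3.2 and 3.4 and Theorems 3.5 and 3.6 of [4] now follow quickly.

**Corollary 3.2. (basic and singular subgradients, SNEC and Lipschitz properties).** Let $Y$, $A$, $\mathbf k$ be as in Theorem 3.1. Let $\varphi:=\varphi_{A,\mathbf k}$ be finite at $\bar y$, and put $\bar a:=\varphi(\bar y)\mathbf k-\bar y$.

(i) One has
$$\partial\varphi(\bar y)=H_1(\mathbf k)\cap(-N(\bar a;A)),\qquad\partial^\infty\varphi(\bar y)=H_0(\mathbf k)\cap(-N(\bar a;A)).$$
Neither set changes if $\bar y$ is replaced by $\bar y+s\mathbf k$ with $s\in\mathbb R$.

(ii) $\varphi$ is SNEC at $\bar y$ if and only if $A$ is SNC at $\bar a$.

(iii) Suppose that $Y$ is Asplund and $\mathbf k\in\operatorname{dir}(A)$. Then $\varphi$ is Lipschitz around $\bar y$ if and only if $A$ is SNC at $\bar a$ and $H_0(\mathbf k)\cap(-N(\bar a;A))=\{0\}$.

*Proof.* (i) Take $\bar t=\varphi(\bar y)$ and $\lambda\in\{0,1\}$ in (4). By (1), $\varphi(\bar y+s\mathbf k)=\varphi(\bar y)+s$, so the shift leaves $\bar a$ unchanged.

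(ii) Implications (7) and (8) convert regular normals $(y_n^*,-y_n^*(\mathbf k))$ to $E$ at points tending to $(\bar y,\varphi(\bar y))$ into regular normals $-y_n^*$ to $A$ at points tending to $\bar a$, and conversely. The first sequence tends to zero weak\* exactly when the second does, and the same is true in norm.

(iii) By (5), $\varphi$ is lower semicontinuous, and it is proper because $\mathbf k\in\operatorname{dir}(A)$. A proper lower semicontinuous function on an Asplund space is Lipschitz around a point of its domain exactly when it is SNEC there and has singular subdifferential $\{0\}$ there [8, Theorem 3.52]. Apply (i) and (ii). $\square$

**Remark 3.3. (non-Asplund spaces).** In general Banach spaces, [8] defines limiting normals as weak\* limits of $\varepsilon_n$-normals with $\varepsilon_n\downarrow0$. An $\varepsilon$-normal is defined by adding $\varepsilon\|z-\bar z\|$ to the right side of (3). Formula (4) also holds with this convention.

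Indeed, put $c:=1+\|\mathbf k\|$. For an $\varepsilon$-normal $(y^*,-\lambda)$ to $E$, the two tests show that $|y^*(\mathbf k)-\lambda|\le c\varepsilon$ and that $-y^*$ is an $\varepsilon$-normal to $A$. For an $\varepsilon$-normal $-y^*$ to $A$, the converse estimate shows that $(y^*,-y^*(\mathbf k))$ is a $c\varepsilon$-normal to $E$. One then passes to the limit as before.

## 4 Necessary conditions in set-valued optimization

In [4, Theorems 4.5 and 4.10], formula (4) is combined with a variational principle, a fuzzy intersection rule and calculus for restricted mappings to obtain optimality conditions. We show that a single application of the extremal principle treats the unconstrained and constrained cases together. The method is the variational approach of Bao and Mordukhovich [2, 3]. Our statement differs from the printed ones as explained in Remark 4.3.

Let $F:X\rightrightarrows Y$ act between Asplund spaces, and let $\Omega\subseteq X$ and $\Theta\subseteq Y$. A pair $(\bar x,\bar y)\in\operatorname{gph}F$ with $\bar x\in\Omega$ is *$\Theta$-minimal* if $F(\Omega)\cap(\bar y-\Theta)=\{\bar y\}$. In particular, $0\in\Theta$.

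Consider sequences satisfying

$$(x_n,y_n)\to(\bar x,\bar y)\text{ in }\operatorname{gph}F,\quad(x_n^*,-y_n^*)\in\widehat N((x_n,y_n);\operatorname{gph}F),\quad(x_n^*,y_n^*)\xrightarrow{w^*}(x^*,y^*).\tag{9}$$

The coderivative and partial SNC (PSNC) notions that we need read as follows.

- $x^*\in D_N^*F(\bar x,\bar y)(y^*)$ means that such sequences exist.
- $-y^*\in D_M^*F^{-1}(\bar y,\bar x)(0)$ means that they exist with $\|x_n^*\|\to0$.
- $F$ is PSNC at $(\bar x,\bar y)$ if, whenever (9) holds with $(x^*,y^*)=(0,0)$, the condition $\|y_n^*\|\to0$ implies $\|x_n^*\|\to0$. The reverse implication defines the PSNC property of $F^{-1}$ at $(\bar y,\bar x)$.

We call $(x^*,y^*)$ a *multiplier pair* if $y^*\in-N(0;\Theta)$ and there are sequences satisfying (9) together with

$$u_n\to\bar x\text{ in }\Omega,\qquad u_n^*\in\widehat N(u_n;\Omega),\qquad\|x_n^*+u_n^*\|\to0.\tag{10}$$

Positive multiples of multiplier pairs are again multiplier pairs.

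We use the standard facts that $X\times Y$ is Asplund and that bounded sequences in the dual of an Asplund space have weak\* convergent subsequences. We also use the following sequential form of [8, Theorem 2.20].

**Lemma 4.1. (approximate extremal principle).** Let $S_1,S_2$ be subsets of an Asplund space, locally closed around $\bar z\in S_1\cap S_2$. Suppose that $S_1\cap(S_2-b_n)=\emptyset$ for some sequence $b_n\to0$. Then there are $z_{in}\to\bar z$ in $S_i$ and $z_{in}^*\in\widehat N(z_{in};S_i)$, $i=1,2$, with $\|z_{1n}^*+z_{2n}^*\|\to0$ and $\|z_{1n}^*\|\to1$.

**Theorem 4.2. (multiplier rule).** Let $X,Y$ be Asplund, let $(\bar x,\bar y)$ be $\Theta$-minimal, and let $\mathbf k\in\operatorname{dir}(\Theta)$. Assume the following.

- (H0) (normalization) $\varphi_{\Theta,\mathbf k}(0)=0$.
- (H1) (closedness) $\operatorname{gph}F$, $\Omega$ and $\Theta$ are locally closed around $(\bar x,\bar y)$, $\bar x$ and $0$, respectively.
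- (H2) (compactness) At these points, one of the following holds: (a) $\Theta$ and $\Omega$ are SNC; (b) $\Theta$ is SNC and $F$ is PSNC; (c) $\Omega$ is SNC and $F^{-1}$ is PSNC; (d) $\operatorname{gph}F$ is SNC.
- (H3) (qualification) The only multiplier pair with $y^*(\mathbf k)=0$ is $(0,0)$.

Then there is $y^*\in-N(0;\Theta)$ with $y^*(\mathbf k)=1$ and

$$0\in D_N^*F(\bar x,\bar y)(y^*)+N(\bar x;\Omega).\tag{11}$$

If $\Omega=X$, then in addition $-y^*\in D_M^*F^{-1}(\bar y,\bar x)(0)$.

*Proof.* Put $S_1:=\operatorname{gph}F$ and $S_2:=\Omega\times(\bar y-\Theta)$. Suppose that $(x,y)\in S_1\cap(S_2-(0,t\mathbf k))$ for some $t>0$. Then $y\in F(\Omega)$ and $y\in\bar y-t\mathbf k-\Theta\subseteq\bar y-\Theta$, so $y=\bar y$. This gives $-t\mathbf k\in\Theta$, contrary to (H0). Thus Lemma 4.1 applies.

After passing to a subsequence, we obtain sequences as in (9) and regular normals $(u_n^*,v_n^*)$ to $S_2$ at points $(u_n,\bar y-\theta_n)\to(\bar x,\bar y)$ such that

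$$\|x_n^*+u_n^*\|\to0,\qquad\|y_n^*-v_n^*\|\to0,\qquad\|(x_n^*,y_n^*)\|\to1.\tag{12}$$

Varying one coordinate at a time in (3) gives $u_n^*\in\widehat N(u_n;\Omega)$ and $-v_n^*\in\widehat N(\theta_n;\Theta)$. Testing the latter on $\theta_n+s\mathbf k$, $s\downarrow0$, gives $v_n^*(\mathbf k)\ge0$. Hence $(x^*,y^*)$ is a multiplier pair with $y^*(\mathbf k)\ge0$.

Suppose that $y^*(\mathbf k)=0$. By (H3) and (12), all four dual sequences tend weak\* to zero. The first two limits in (12) then show that $\|x_n^*\|\to0$ if $\Omega$ is SNC, and that $\|y_n^*\|\to0$ if $\Theta$ is SNC. So both norms tend to zero in case (a). In cases (b) and (c), one of them does, and the PSNC assumption gives the other. In case (d), both do by definition. Each case contradicts the last limit in (12).

Therefore $y^*(\mathbf k)>0$, and we rescale so that $y^*(\mathbf k)=1$. By (9) and (10), $x^*\in D_N^*F(\bar x,\bar y)(y^*)$ and $-x^*\in N(\bar x;\Omega)$, which gives (11). If $\Omega=X$, then $u_n^*=0$ and hence $\|x_n^*\|\to0$, which gives the last assertion. $\square$

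When $\Omega=X$, this set is SNC, so (H2) holds as soon as $\Theta$ is SNC or $F^{-1}$ is PSNC. Moreover, (H3) becomes

$$\big[-y^*\in D_M^*F^{-1}(\bar y,\bar x)(0),\quad y^*\in H_0(\mathbf k)\cap(-N(0;\Theta))\big]\ \Longrightarrow\ y^*=0.\tag{13}$$

This is the setting of [4, Theorem 4.5].

**Remark 4.3. (comparison with the statements in [4]).** None of the following points affects Theorem 3.1.

(a) Condition (H0) is not listed in [4], but it is used in the proof of Proposition 4.2 there, and it cannot be omitted. Take $\Omega=X=Y=\mathbb R$, $F\equiv\{0\}$, $\Theta=[-1,\infty)$ and $\mathbf k=1$. The origin is $\Theta$-minimal and (H1)–(H3) hold, yet $N(0;\Theta)=\{0\}$ rules out $y^*(\mathbf k)=1$. Condition (H0) is automatic if $\Theta$ is a cone, because $-t\mathbf k\in\Theta$ with $t>0$ would then force $\mathbb R\mathbf k\subseteq\Theta$.

(b) The sign in (13) agrees with [4, Remark 4.6(a)]. Condition (28) of [4] has $y^*$ in place of $-y^*$, and the same reversal occurs in Theorem 4.10 there. With that sign the conclusion can fail. Take $\Omega=X=\mathbb R$, $Y=\mathbb R^2$, $\Theta=\mathbb R^2_+$ and $\mathbf k=(0,1)$, and let $F$ be constantly the closed unit disc centered at $(1,0)$. The origin is $\Theta$-minimal and (H0)–(H2) hold. The set $D_M^*F^{-1}(0,0)(0)=\mathbb R_-\times\{0\}$ meets $-N(0;\Theta)=\mathbb R_+^2$ only at zero, but it contains no $-y^*$ with $y^*(\mathbf k)=1$.

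(c) Inclusion (11) is the conclusion reached in the proof of [4, Theorem 4.10]. The statement there writes $\partial F$ instead of $D_N^*F$, and we claim only the coderivative form. The separate qualification condition for $\{F,\Omega\}$ imposed there is not needed in our proof.

## 5 Conclusions

For a closed set $A$ with recession direction $\mathbf k$ in a normed space, the subdifferential formula of Bao and Tammer follows from two tests of the normal inequality and one linear identity. The same correspondence between regular normals gives the limiting formula and the SNEC characterization. The Asplund property is used only for the Lipschitz criterion and for the multiplier rule, which under (H0)–(H3) requires one application of the extremal principle.
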